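\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{fullpage}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{mechanism}{Mechanism $\mathcal{M}^*$}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\hd}{\hat{d}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\solo}[1]{\langle #1\rangle}

\title{Optimality and Non-Obvious Manipulability in Additively Separable
Hedonic Games with Scores $\set{-x,0,1}$: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an Additively Separable Hedonic Game, every agent scores the others and
values a coalition by adding up the scores of its members. We consider
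$n\geq 2$ agents with scores in $\set{-x,0,1}$, where $x>0$, and ask when a
deterministic mechanism, with no bound on its running time, can maximize the
utilitarian welfare and be Non-Obviously Manipulable (NOM). Ferraioli, Fomenko,
and Varricchio answered this question for all $x$ outside an interval near
$1/n$, by a long case analysis.

We give a short, self-contained proof of their theorem, based on one
inequality for cuts and one exchange argument. The same proof settles the
remaining interval. For $x\leq 1$, let $t=\frac{1+x}{2x}$ and
$h=\min\set{n-1,\max\set{1,\lceil t\rceil-1}}$. Then a welfare-maximizing NOM
mechanism exists if and only if $h\leq n/2$ or
$t(n-h)\geq\lfloor n^2/4\rfloor$.
\end{abstract}

\section{Introduction}
\emph{Hedonic Games} describe the division of agents into coalitions when each
agent cares only about who is with her \citep{DG80}. In the \emph{additively
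separable} class (ASHGs), her utility is the sum of the scores she gives to her
companions \citep{BJ02}. If these scores are private, a designer who wants to
maximize the total utility has to ask for them, and the agents may lie.

\emph{Strategyproofness} removes every incentive to lie, but for general ASHGs
it excludes any bounded approximation of the optimal welfare \citep{FKMZ21}.
\emph{Non-Obvious Manipulability} (NOM), due to \citet{TM20}, asks only that a
lie improve neither the best nor the worst outcome that an agent can get as the
reports of the others vary. \citet{FlFV25} brought this notion to hedonic games.
They showed that it is compatible with optimality for scores in
$\set{-1/n,1}$, and incompatible with it for scores in $\set{-n,1}$. It has
since been studied for group activity selection as well \citep{FV26}.

\citet{FeFV25} examined NOM under several score domains. Their most involved
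result, Theorem~5 of the extended version, concerns \emph{general duplex}
scores $\set{-x,0,1}$. It identifies three ranges of $x$ in which an optimal NOM
mechanism exists and two in which none does, and it leaves one interval
undecided. The proof treats seven ranges separately, and relies on a structure
theory for optimal partitions and on an appendix of polynomial estimates. We
know of no other proof.

\paragraph{Our Contribution.}
We prove this theorem in full (Theorem~\ref{thm:five}) by deriving it from an
exact criterion (Theorem~\ref{thm:exact}) that covers every $x>0$ and $n\geq2$,
including the undecided interval. No earlier result is used as a black box.

For $x\leq 1$, the argument revolves around the integer $h$ defined in the
abstract. With suitable tie-breaking, the other agents can force an agent into
any coalition that gives her at least $h$ companions, whatever she declares
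(Lemma~\ref{lem:force}). Conversely, by declaring everyone a friend she can
make sure that at most $n-1-h$ agents stay outside her coalition. The question
is therefore whether honesty, too, leaves at most $n-1-h$ of her \emph{friends}
outside. This is decided by the sign of a single cut.

Three changes account for the saving. First, we count the friends that an agent
loses instead of estimating her utility. This replaces the longest computation
of the original proof, a discriminant analysis, by one inequality
(Lemma~\ref{lem:friends}). Second, an exchange argument replaces the
classification of the candidate optima in Lemma~\ref{lem:force}. Third, we use
zero scores in the counterexamples, so that a single instance works for each of
the two impossibility results, with no parity cases or exceptional values.

The overall plan and several ingredients come from earlier work. Octopus graphs,
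their use to impose a bad coalition, the preference for optima with few
coalitions, and the test of merging an agent's coalition with each of the others
are due to \citet{FlFV25}. From \citet{FeFV25} we take the priority given to
octopus graphs in tie-breaking, the best-case instance, the treatment of
$x\geq2n-3$, and the two manipulations together with their analysis. Our
counterexamples are variants of theirs. The strategyproof mechanism and the
outline of its incentive analysis go back to \citet{FKV22}.

\section{Notation and Preliminaries}

\subsection{Hedonic Games}
Let $\agents=\set{1,\dots,n}$, with $n\geq2$, and fix $x>0$. The \emph{type}
$w_i$ of agent $i$ gives each $j\neq i$ a score $w_{ij}\in\set{1,0,-x}$, and $j$
is accordingly a \emph{friend}, a \emph{neutral}, or an \emph{enemy} of $i$. Her
utility for a coalition $C\ni i$ is $u_i(C)=\sum_{j\in C\setminus\set{i}}w_{ij}$.
An outcome is a partition $\pi$ of $\agents$, and $\pi(i)$ is the coalition
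containing $i$.

Each agent submits a \emph{declaration} $d_i$, which may be any type. Given the
profile $\dd=(d_i,\dd_{-i})$, the \emph{weight} of a pair $\set{j,k}$ is
$d_{jk}+d_{kj}$. The \emph{welfare} of $\pi$ is the total weight of the pairs
that it keeps together, and $\pi$ is an \emph{optimum} if it maximizes the
welfare.

For disjoint $C,D\subseteq\agents$, let $\hd(C,D)$ be the total weight of the
pairs with one agent in each set. Merging two coalitions $C$ and $D$ changes the
welfare by $\hd(C,D)$. Throughout, we put
\[
 t=\frac{1+x}{2x}\qquad\text{and}\qquad
 q=\left\lfloor\frac{n^2}{4}\right\rfloor=\max_{c\in\set{0,\dots,n}}c(n-c).
\]
If at least $p$ of the $2|C||D|$ scores declared between $C$ and $D$ equal $1$,
then
\begin{equation}\label{eq:cut}
 \hd(C,D)\;\geq\;p-x\bigl(2|C||D|-p\bigr)\;=\;2x\bigl(tp-|C||D|\bigr),
\end{equation}
with equality when $p$ scores equal $1$ and all the rest equal $-x$.

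\subsection{Strategyproofness and Manipulability}
A \emph{mechanism} $\mech$ is a function from profiles to partitions, and
$\mech_i(\dd)$ denotes the coalition it assigns to $i$. It is \emph{optimal} if
it always returns an optimum of the declared profile. Running time plays no
role, and any tie that we leave unresolved is broken by a fixed order.

\begin{definition}
A mechanism $\mech$ is \emph{strategyproof} if
$u_i(\mech_i(w_i,\dd_{-i}))\geq u_i(\mech_i(d_i,\dd_{-i}))$ for all $i$, $w_i$,
$d_i$, and $\dd_{-i}$. It is \emph{NOM} if, for all $i$, $w_i$, and $d_i$,
\begin{align*}
 \max_{\dd_{-i}}u_i(\mech_i(w_i,\dd_{-i}))&\geq
 \max_{\dd_{-i}}u_i(\mech_i(d_i,\dd_{-i})) &&\text{(best case)},\\
 \min_{\dd_{-i}}u_i(\mech_i(w_i,\dd_{-i}))&\geq
 \min_{\dd_{-i}}u_i(\mech_i(d_i,\dd_{-i})) &&\text{(worst case)}.
\end{align*}
Here $u_i$ is always computed from the true type $w_i$.
\end{definition}
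Clearly, a strategyproof mechanism is NOM.

\section{NOM and Optimality for General Duplex Scores}
Our goal is the following statement.

\begin{theorem}[\citealp{FeFV25}]\label{thm:five}
Consider ASHGs with $n\geq2$ agents and scores in $\set{-x,0,1}$. Put $\phi_n=1$
for even $n$ and $\phi_n=0$ for odd $n$.
\begin{enumerate}
 \item If $x\geq2n-3$, some optimal mechanism is NOM.
 \item If $1<x<2n-3$, no optimal mechanism is NOM.
 \item If $\frac{1}{n+\phi_n}\leq x\leq1$, some optimal mechanism is NOM.
 \item If $\frac{2}{n^2-3+\phi_n}<x<\frac{1}{n+\sqrt{2n+2-\phi_n}}$, no optimal
       mechanism is NOM.
 \item If $0<x\leq\frac{2}{n^2-3+\phi_n}$, some optimal mechanism is
       strategyproof, and hence NOM.
\end{enumerate}
\end{theorem}

It is easier to prove a sharper one. For $x\leq1$, that is, for $t\geq1$, define
\[
 h=\min\bigl\{n-1,\ \max\set{1,\lceil t\rceil-1}\bigr\}.
\]
Directly from this definition,
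\begin{equation}\label{eq:h}
 h\leq t,\qquad h<t\ \text{ if }x<1,\qquad h\geq t-1\ \text{ if }h<n-1.
\end{equation}

\begin{theorem}\label{thm:exact}
Consider ASHGs with $n\geq2$ agents and scores in $\set{-x,0,1}$, where $x>0$.
\begin{enumerate}
 \item[(a)] For $x>1$, an optimal NOM mechanism exists if and only if
            $x\geq2n-3$.
 \item[(b)] For $x\leq1$, an optimal NOM mechanism exists if and only if
 \begin{equation}\label{eq:star}
   h\leq n/2\qquad\text{or}\qquad t(n-h)\geq q. \tag{$\star$}
 \end{equation}
 \item[(c)] If $t\geq q$, an optimal strategyproof mechanism exists.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:five} from Theorem~\ref{thm:exact}]
Note that $1/x=2t-1$, $n+\phi_n=2\lfloor n/2\rfloor+1$, and $4q=n^2-1+\phi_n$.
Items~1 and~2 follow from (a), except for $n=2$ and $x=1$, which falls under
item~3. In item~3 we have $t-1\leq\lfloor n/2\rfloor$, so $h\leq n/2$ and (b)
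applies. The hypothesis of item~5 is $t\geq q$, so (c) applies.

The hypothesis of item~4 reads $t<q$ and $2t-n-1>\sqrt{2n+2-\phi_n}$. In
particular $q>t>1$, so $n\geq3$. If $h=n-1$, then $h>n/2$ and $t(n-h)=t<q$. If
$h<n-1$, then $h\geq t-1>n/2$ and
\[
 4t(n-h)\leq4t(n+1-t)=(n+1)^2-(2t-n-1)^2<n^2-1+\phi_n=4q.
\]
In both cases \eqref{eq:star} fails, and (b) applies.
\end{proof}

The rest of the section proves Theorem~\ref{thm:exact}.

\subsection{Preliminary Results}
One family of profiles will serve in all our constructions. Fix an agent $i$ and
a partition $\sigma$. We say that \emph{the others support $\sigma$} if every
$j\neq i$ declares $1$ for the other members of $\sigma(j)$ and $-x$ for
everybody else. The weights are then as follows.
\begin{center}
\begin{tabular}{l|cc}
 & together in $\sigma$ & apart in $\sigma$\\ \hline
 pair $\set{j,k}$ not containing $i$ & $2$ & $-2x$\\
 pair $\set{i,j}$ & $d_{ij}+1$ & $d_{ij}-x$
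\end{tabular}
\end{center}
For $S\ni i$, let $\solo{S}$ be the partition consisting of $S$ and singletons.
A profile in which the others support $\solo{S}$ is an \emph{octopus} with
\emph{center} $i$ and \emph{body} $S$. The declaration of the center is
arbitrary.

\begin{lemma}\label{lem:best}
Every optimal mechanism satisfies the best-case condition.
\end{lemma}
\begin{proof}
Let $S$ consist of $i$ and her friends. If she is truthful and the others
support $\solo{S}$, the pairs inside $S$ have positive weight and all other
pairs have negative weight. So $\solo{S}$ is the only optimum, and no coalition
is better for $i$ than $S$.
\end{proof}

From now on, only the worst-case condition needs attention.

\begin{lemma}\label{lem:force}
Let $x\leq1$. In every octopus whose body $S$ satisfies $|S|>h$, the partition
$\solo{S}$ is an optimum.
\end{lemma}
\begin{proof}
Let $i$ be the center, and choose an optimum $\pi$ in which $C=\pi(i)$ is as
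small as possible. We claim that $|C|\leq|S|$. This is clear if $C\subseteq S$,
so let $j\in C\setminus S$. Then $h<|S|<n$, and \eqref{eq:h} gives
$t\leq h+1\leq|S|$. By the choice of $\pi$, making $j$ a singleton strictly
lowers the welfare. Thus
\[
 0<\hd(\set{j},C\setminus\set{j})\leq(1-x)-2x(|C|-2)=2x(t+1-|C|).
\]
Hence $|C|<t+1\leq|S|+1$, which proves the claim.

Now replace $\pi$ by $\solo{S}$. Every newly joined pair lies inside $S$ and so
weighs at least $1-x\geq0$. Among these are the pairs $\set{i,j}$ with
$j\in S\setminus C$. Every newly separated pair weighs $-2x$, except for the
pairs $\set{i,j}$ with $j\in C\setminus S$, which weigh at most $1-x$. The
welfare therefore changes by at least
\[
 (1-x)\bigl(|S\setminus C|-|C\setminus S|\bigr)=(1-x)\bigl(|S|-|C|\bigr)\geq0.
 \qedhere
\]
\end{proof}

\subsection{Case $x>1$ and $x\geq2n-3$: An optimal NOM mechanism exists}
Return an optimum with the largest number of coalitions. If a truthful agent $i$
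had an enemy in her coalition $C$, then
$\hd(\set{i},C\setminus\set{i})\leq(2n-3)-x\leq0$, and making her a singleton
would give an optimum with more coalitions. So her truthful utility is always at
least $0$.

Whatever she declares, the others may all declare $-x$ for her. Every pair
containing $i$ then weighs at most $1-x<0$, so she is alone and gets $0$. Hence
no lie improves her worst case.

\subsection{Case $1<x<2n-3$: No optimal mechanism is NOM}
Here $n\geq3$, and the integer $f=\min\set{\lceil x\rceil-1,\,n-2}$ satisfies
$f<x<f+n-1$. Let $i$ have one enemy $e$, exactly $f$ friends, and $n-2-f$
neutrals. Suppose that she is truthful and that the others support
$\set{\agents}$.

All pairs other than $\set{i,e}$ have positive weight, so $\set{\agents}$ beats
every other partition that keeps $i$ and $e$ together. A partition that
separates them must also separate each remaining agent $j$ from $i$ or from $e$,
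at a cost of at least $1+w_{ij}$. Its total loss relative to $\set{\agents}$ is
at least $(1-x)+(n-2)+f>0$. Thus $\set{\agents}$ is the only optimum, and $i$
gets $f-x<0$.

If she declares $-x$ for everyone, all pairs containing her are negative, so she
is alone in every optimum and gets $0$. This improves her worst case, and
part~(a) is proved.

\subsection{Case $x\leq1$ and \eqref{eq:star} holds: An optimal NOM mechanism
exists}

\begin{mechanism}
If the profile is an octopus with a body $S$ such that $|S|>h$, return
$\solo{S}$. Otherwise, return an optimum with the fewest coalitions.
\end{mechanism}

The first rule is unambiguous. Indeed, suppose that it applies with center $i$
and body $S$, and also with center $i'$ and body $S'$. Both bodies have at least
two members, so if $S\cup S'\subseteq\set{i,i'}$, they are equal. Otherwise some
$j\notin\set{i,i'}$ lies in one of them. She declares $1$ for someone, so she
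lies in both, and each body consists of $j$ and the agents for whom she declares
$1$. Again $S=S'$. By Lemma~\ref{lem:force}, $\mech^*$ is optimal.

\begin{lemma}\label{lem:friends}
If $x\leq1$ and \eqref{eq:star} holds, then $\mech^*$ separates each agent from
at most $n-1-h$ of the agents for whom she declares $1$.
\end{lemma}
\begin{proof}
Suppose that $i$ is separated from at least $n-h$ of them. Her coalition $C$ then
has size $c\leq h$. The first rule was not used, since under it the members of
the body are in a coalition of size greater than $h$, and the remaining agents
declare no $1$. So the outcome is an optimum with the fewest coalitions, and
$\hd(C,D)<0$ for each other coalition $D$. Summing over $D$ and applying
\eqref{eq:cut}, we get
\[
 0>\hd(C,\agents\setminus C)\geq2x\bigl(t(n-h)-c(n-c)\bigr).
\]
But $c(n-c)\leq t(n-h)$. If $h\leq n/2$, this follows from
$c(n-c)\leq h(n-h)$ and $h\leq t$. Otherwise it follows from $c(n-c)\leq q$ and
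\eqref{eq:star}. This is a contradiction.
\end{proof}

Let $i$ have $f$ friends, and obtain $S$ from $\agents$ by deleting
$\min\set{f,\,n-1-h}$ of them. Then $|S|>h$, and $S$ contains $i$ and all her
enemies. By Lemma~\ref{lem:friends}, truthful reporting always gives her at least
as many friends as $S$ contains, and hence a utility of at least $u_i(S)$.
Whatever she declares, $\mech^*$ assigns her exactly $S$ when the others support
$\solo{S}$. So no lie improves her worst case, and $\mech^*$ is NOM.

\subsection{Case $x\leq1$ and \eqref{eq:star} fails: No optimal mechanism is NOM}
Put $f=n-h\geq1$, and split $\agents$ into sets $A\ni i$ and $B$ with
$|A|=\lceil n/2\rceil$ and $|B|=\lfloor n/2\rfloor$. As \eqref{eq:star} fails,
$h>n/2$ and $tf<q=|A||B|$. In particular $h\geq2$, so $x<1$ and $t>h\geq|A|$. It
follows that $f<|B|$. Let $i$ regard $f$ members of $B$ as friends, the rest of
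$B$ as enemies, and the other members of $A$ as neutrals.

Suppose that she is truthful and that the others support $\set{A,B}$. Every pair
inside $A$ or $B$ weighs at least $1$. The only positive pairs between $A$ and
$B$ join $i$ to her friends, and they weigh $f(1-x)<f$ in total. A partition that
splits $A$ or $B$ separates at least $|B|-1\geq f$ pairs inside that set, and is
therefore worse than $\set{A,B}$. The only remaining competitor is
$\set{\agents}$. It is also worse, because equality holds in \eqref{eq:cut} and
gives $\hd(A,B)=2x(tf-q)<0$. Thus $\set{A,B}$ is the only optimum, and $i$
gets~$0$.

Now let her declare $1$ for everyone, and let $C$ be her coalition in any
optimum, under any declarations of the others. If there is another coalition
$D$, then \eqref{eq:cut} with $p=|D|$ gives
\[
 0\geq\hd(C,D)\geq2x|D|(t-|C|),
\]
so $|C|\geq t>h$. If there is none, $|C|=n>h$. Either way, fewer than $f$ agents
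lie outside $C$, so $C$ contains one of her true friends. She has at most
$|B|\leq h$ enemies, whence $u_i(C)\geq1-xh>1-xt=(1-x)/2>0$. This improves her
worst case, and part~(b) is proved.

\subsection{Case $t\geq q$: An optimal strategyproof mechanism exists}
Join two agents by an edge if at least one of them declares $1$ for the other,
and return the connected components of this graph.

To see that this is optimal, take an optimum with the fewest coalitions. If an
edge joined two of its coalitions $C$ and $D$, then \eqref{eq:cut} would give
$\hd(C,D)\geq2x(t-q)\geq0$, and we could merge them. So every coalition is a
union of components. Breaking it into these components separates only pairs of
non-positive weight, and so preserves optimality.

For strategyproofness, fix $\dd_{-i}$. Let $F$ be the set of friends of $i$, let
$K\supseteq F$ be her component when she is truthful, and let $K'$ be her
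component when she lies. If $F\subseteq K'$, no edge of the truthful graph leaves
$K'$. Hence $K\subseteq K'$, and $u_i(K')\leq u_i(K)$ because $K'\setminus K$
contains no friend. If $F\not\subseteq K'$, then
\[
 u_i(K')\leq|F|-1\leq|F|-x(n-1)\leq u_i(K),
\]
where we used $1/x=2t-1\geq2q-1\geq2n-3\geq n-1$. This proves part~(c), and
completes the proof of Theorems~\ref{thm:five} and~\ref{thm:exact}. \qed

\section{Conclusions and Future Work}
Theorem~\ref{thm:exact} decides, for every $n\geq2$ and $x>0$, whether optimality
and NOM are compatible in ASHGs with general duplex scores. The interval that
Theorem~\ref{thm:five} leaves open is not, in general, resolved by a single
threshold. For each integer $k$ with $n/2<k\leq n-2$, we have $h=k$ precisely
when $2k-1<1/x\leq2k+1$. Within this window, an optimal NOM mechanism exists if
and only if $1/x\geq\frac{2q}{n-k}-1$.

\begin{example}
Let $x\leq1$. For $n=10$, an optimal NOM mechanism exists exactly when
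$1/x\in[1,11]\cup[\frac{23}{2},13]\cup[49,\infty)$. For $n=7$, one exists exactly
when $1/x\in[1,9]\cup\set{11}\cup[23,\infty)$, so even an isolated value can
occur.
\end{example}

We have neither used nor reproved the results of \citet{FeFV25} on continuous
domains. We note that their existence claim for scores in the closed interval
$[-1,1]$ needs a qualification, as it fails for $n=2$. Consider an optimal
mechanism at the tie $(d_{12},d_{21})=(-1,1)$. If it separates the agents, then
agent~$1$ with true score $-1/2$ improves her worst case by declaring $-1$. If it
joins them, then agent~$2$ with true score $1/2$ improves hers by declaring $1$.

Both of our counterexamples use neutrals, so it is natural to ask for the
corresponding criterion when the scores are restricted to $\set{-x,1}$. Another
direction is the fractional model with discrete scores. There the gain from
merging two coalitions is no longer the value of a cut, and
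inequality~\eqref{eq:cut} would need a replacement.

\end{document}
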